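# THE BEST FIRST ORDER OPTIMALITY CONDITION FOR POLYHEDRAL SET–VALUED PROBLEMS WITH SMOOTH TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional programs whose objective and constraint are sums of a polyhedral set–valued mapping and a $C^1$ mapping, with polyhedral constraint sets and a solid convex polyhedral ordering cone. We determine the strongest necessary condition for weak Pareto optimality which involves only the values and first derivatives of the smooth terms. Whenever it holds, the point is a local solution for suitable $C^\infty$ terms with the same first order expansion. For convex data it is the Fritz John rule with coderivatives. For general rational data it has finite certificates, and it is decidable in two variables but undecidable in three.

2020 *Mathematics Subject Classification.* 49J53, 90C29, 90C46, 03D35.

*Key words and phrases.* Optimality conditions, polyhedral set–valued mappings, disjunctive programs, Lipschitzian perturbations, undecidability.

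**Introduction.** Necessary optimality conditions for the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S \text{ and } G(x)\cap D\neq\emptyset,$$

where $F$ and $G$ are set–valued and the objective space is ordered by a convex cone $K$, go back to H.W. Corley [5] and D.T. Luc [12], who used tangent derivatives of the pair $(F,G)$. B. El Abdouni and L. Thibault [6] treated the data separately and allowed $D$ to be any closed set. In finite dimensions their Theorem 3.11 gives the following rule. If $\bar x$ is a local solution with value $\bar y$, if $\bar z\in G(\bar x)\cap D$ and if $F$ and $G$ are pseudo–Lipschitzian, then some nonzero pair $(y^*,z^*)$ satisfies

$$
\begin{gathered}
y^*\ge 0 \text{ on } K,\qquad z^*\in N(D;\bar z),\\
0\in D^*F(\bar x,\bar y)(y^*)+D^*G(\bar x,\bar z)(z^*)+N(S;\bar x).
\end{gathered}\tag{0.1}
$$

Here $N$ and $D^*$ denote the limiting normal cone and coderivative. Rules of this type have since been developed extensively (see [1, 13, 18]).

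When $F$ and $G$ are smooth and $D$ is a finite union of convex polyhedra, $(P)$ is a disjunctive program [8]. This class contains the programs with complementarity constraints [15], and (0.1) is then the Fritz John form of M–stationarity. The rule has been strengthened several times, notably by H. Gfrerer [11], who requires a multiplier for each critical direction, and by M. Benko and H. Gfrerer [2]. One may ask where these improvements end. A first order condition cannot be improved exactly when every point satisfying it becomes a solution after a change of the higher order terms. A similar point of view is taken for second order conditions in [10].

We answer this question in finite dimensions, without any constraint qualification, for the problems

$$(P_r)\qquad \text{Minimize } F(x)+f(x)\quad\text{subject to } x\in S \text{ and } (G(x)+g(x))\cap D\neq\emptyset .$$

Here $S$, $D$ and the graphs of $F$ and $G$ are finite unions of convex polyhedra, $K$ is a convex polyhedral cone with nonempty interior, and $r=(f,g)$ is of class $C^1$. All disjunctive programs with $C^1$ data have this form. Since affine terms can be put into $F$ and $G$, we may suppose that $r(\bar x)=0$ and $\nabla r(\bar x)=0$.

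The best condition is the existence of what we call a *separating scheme*. In a convex problem a multiplier expresses that one perturbation of the right hand sides cannot be attained. A scheme instead tests several perturbations from a fixed finite list, each selected according to the answers to the previous ones. Its definition involves only the polyhedral data and finitely many open sets. Theorem 3.2 provides a constant $\varepsilon_0>0$ such that a separating scheme exists as soon as $\bar x$ solves $(P_r)$ for one mapping $r$ vanishing at $\bar x$ with Lipschitz constant less than $\varepsilon_0$. Conversely, if $\bar y$ is weakly minimal in $F(\bar x)$, a separating scheme produces a $C^\infty$ mapping $r$, with zero Taylor series at $\bar x$, for which $\bar x$ is a solution. Thus all classes of smoothness from $C^1$ to $C^\infty$ lead to the same condition. We show by examples that the answer is different for analytic terms, and also for continuous terms which are only differentiable at $\bar x$.

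For rational data the condition is decidable in two variables and undecidable in three (Section 4). Hence no first order rule which can be checked by an algorithm is the best one for the whole class. For convex data the condition reduces to (0.1) (Section 5).

The closest earlier result we know is due to P. Franek and M. Krčál [9]. They characterize the solvability of equations under uniformly small continuous perturbations by an extension problem for maps into spheres, and they deduce undecidability from [4]. Such perturbations carry no bound on their slope, and Example 3.5 shows that this bound changes the answer. A related contrast between pointwise and strict approximations was found by A. Bressan [3]. The main new step here is to replace the bound on the slope by a rule on the order in which variables may be consulted.

**1. Preliminaries.** All spaces are finite dimensional and Euclidean, and $\mathbb B$ and $\mathbb S$ denote the closed unit ball and the unit sphere of $X$. A set is *polyhedral* if it is a finite union of convex polyhedra, and a set–valued mapping is polyhedral if its graph is. Polyhedral sets are stable under finite intersections, products and linear images. A polyhedral set containing the origin coincides near it with a finite union of convex polyhedral cones.

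A *remainder* is a mapping $r$, continuous near the origin, with $r(x)=o(\|x\|)$. It is *flat* if it is of class $C^\infty$ on $X$ and all its derivatives vanish at the origin. For any open set $O\subset X\setminus\{0\}$ and any continuous function $\beta>0$ on $O$, there is a flat real function $\rho$ with

$$0<\rho\le\beta \ \text{ on } O\qquad\text{and}\qquad \rho=0\ \text{ on } X\setminus O. \tag{1.1}$$

Indeed, it suffices to add countably many bump functions with compact supports in $O$, with coefficients decreasing fast enough.

By a *fan* we mean a finite family of pointed convex polyhedral cones which covers the space, contains the faces of its members, and in which any two cones meet in a common face. It is *simplicial* if each cone is generated by linearly independent vectors. Every fan has a simplicial refinement with the same rays (see [7]).

In this section and the next one we fix a space $V$ of dimension $m\ge1$ and a set $\Sigma\subset X\times V$ which is the union of finitely many convex polyhedral cones. These cones are called the *branches*, and $\operatorname{pr}$ denotes the projection onto $V$.

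Cutting by hyperplanes, choose a fan $\mathcal F$ in $X\times V$ such that each branch is a union of cones of $\mathcal F$. Choose then a simplicial fan $\mathcal T$ in $V$ such that $\operatorname{pr}\sigma$ is a union of cones of $\mathcal T$ for each $\sigma\in\mathcal F$. Let $e_1,\dots,e_n$ generate the rays of $\mathcal T$. A set $A\subset\{1,\dots,n\}$ is *compatible* if the vectors $e_j$, $j\in A$, lie in one cone of $\mathcal T$. Such a set has at most $m$ elements. Each $u\in V$ has a unique expression

$$u=\sum_{j=1}^n\lambda_j(u)e_j$$

with nonnegative coefficients whose support is compatible. The mapping $\lambda=(\lambda_1,\dots,\lambda_n)$ is continuous and piecewise linear, so for some $L>0$

$$\|\lambda(u)-\lambda(u')\|_1\le L\|u-u'\|\quad\text{for all }u,u'\in V. \tag{1.2}$$

The next lemma is a conic form of the classical triangulation of piecewise linear maps (see [14]).

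**Lemma 1.1.** *There exist $\kappa>0$ and continuous mappings $P_0,\dots,P_n$ from $X\times V$ into $X$ such that, for all $w=(x,u)$ and $1\le j\le n$,*

i) *$P_0(x,0)=x$ and $\|P_j(w)\|\le\kappa\lambda_j(u)$;*

ii) *every branch containing $w$ contains $(P_0(w),0)$ and $(P_j(w),\lambda_j(u)e_j)$.*

*Proof.* The cones $\sigma\cap\operatorname{pr}^{-1}\tau$, with $\sigma\in\mathcal F$ and $\tau\in\mathcal T$, form a fan. Let $w$ generate one of its rays, and let $\sigma$ and $\tau$ have $w$ and $\operatorname{pr}w$ in their relative interiors. Then $w$ is relatively interior to $\sigma\cap\operatorname{pr}^{-1}\tau$, so this cone is the ray. Since $\operatorname{pr}\sigma$ is a union of cones of $\mathcal T$ and meets the relative interior of $\tau$, it contains $\tau$. The ray therefore projects onto $\tau$, and $\dim\tau\le1$.

We may thus choose generators $w_\nu=(a_\nu,e_{j(\nu)})$ of the rays, with $0\le j(\nu)\le n$ and $e_0:=0$. Pass to a simplicial refinement with the same rays, let $w=\sum\mu_\nu(w)w_\nu$ be the corresponding decomposition, and put

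$$P_j(w):=\sum_{j(\nu)=j}\mu_\nu(w)a_\nu .$$

Each cone of the refinement projects into one cone of $\mathcal T$, so $\sum_{j(\nu)=j}\mu_\nu(w)=\lambda_j(u)$ for $j\ge1$. This gives i) for any positive $\kappa\ge\max\|a_\nu\|$. A branch containing $w$ contains every $w_\nu$ with $\mu_\nu(w)>0$, and ii) follows because it is a convex cone. □

**2. Separating schemes.** We say that a mapping $r$ from a neighborhood of the origin of $X$ into $V$ *avoids* $\Sigma$ if $(x,r(x))\notin\Sigma$ for all nonzero $x$ near the origin. In this section we characterize the cones $\Sigma$ which are avoided by some smooth remainder.

A *word* of length $|\omega|=k\ge1$ is a sequence $\omega=(j_1,\dots,j_k)$ of distinct elements of $\{1,\dots,n\}$. We write $j(\omega):=j_k$ and $\omega^-:=(j_1,\dots,j_{k-1})$, the latter being empty if $k=1$.

**Definition 2.1.** A *scheme* assigns to each word $\omega$ an open, possibly empty, subset $U_\omega$ of $\mathbb S\times X^{|\omega|-1}$. Given $\xi=(x_0,x_1,\dots,x_n)\in\mathbb S\times X^n$, the word $(j_1,\dots,j_k)$ is *active* at $\xi$ if

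$$(x_0,x_{j_1},\dots,x_{j_{l-1}})\in U_{(j_1,\dots,j_l)}\quad\text{for } l=1,\dots,k .$$

Let $J(\xi)$ be the set of all $j(\omega)$ with $\omega$ active at $\xi$. The scheme is *separating* if for every $\xi$

(S1) $J(\xi)$ is compatible;

(S2) no branch contains $(x_0,0)$ together with all the points $(x_j,e_j)$, $j\in J(\xi)$.

REMARKS. 1) One may regard $x_j$ as a proposed solution of $(x,e_j)\in\Sigma$. The scheme looks at $x_0$ and selects some vectors $e_j$. It then looks at the answers to these, selects further vectors, and so on. The essential point is that $x_j$ may be consulted only after $e_j$ has been selected. Initial segments of active words are active, so by (S1) active words have length at most $m$.

2) Call *multiplier* of a branch $C$ any vector $v^*$ which is nonpositive on $\operatorname{pr}C$. A separating scheme using only words of length one exists if and only if there is a continuous $\eta:\mathbb S\to V$ such that, for each $x_0\in\mathbb S$, every branch containing $(x_0,0)$ has a multiplier with $\langle v^*,\eta(x_0)\rangle>0$. Indeed, such a multiplier exists exactly when $\eta(x_0)\notin\operatorname{pr}C$, that is, when $e_j\notin\operatorname{pr}C$ for some $j$ with $\lambda_j(\eta(x_0))>0$. The two objects correspond through $U_{(j)}=\{\lambda_j\circ\eta>0\}$.

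From now on we put

$$\varepsilon_0:=\frac1{5n\kappa L}\qquad\text{and}\qquad \Xi:=\mathbb S\times(\kappa\mathbb B)^n .$$

**Proposition 2.2.** *Assume that $\Sigma$ is avoided by a mapping $r$ which vanishes at the origin and is $\varepsilon_0$–Lipschitzian near it. Then there exists a separating scheme.*

*Proof.* Replace $r$ by $s^{-1}r(s\,\cdot)$ with $s>0$ small, composed with the projection onto $2\mathbb B$. We may then suppose that $r$ is $\varepsilon_0$–Lipschitzian on $X$ and that $(x,r(x))\notin\Sigma$ for $0<\|x\|\le2$.

Let $\xi\in\mathbb S\times X^n$ and put $\hat x_j:=P_j(x_j,e_j)$ for $j\ge1$. By Lemma 1.1, $\|\hat x_j\|\le\kappa$ and every branch containing $(x_j,e_j)$ contains $(\hat x_j,e_j)$. By (1.2), the mapping

$$T_\xi(\alpha):=\lambda\Big(r\big(x_0+\sum_{j=1}^n\alpha_j\hat x_j\big)\Big)$$

is a contraction of $(\mathbb R^n,\|\cdot\|_1)$ with ratio $c:=1/(5n)$. Its fixed point $\alpha(\xi)$ depends continuously on $\xi$, is nonnegative and has compatible support.

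Write $\alpha=\alpha(\xi)$ and $x:=x_0+\sum\alpha_j\hat x_j$. From $\kappa\|\alpha\|_1\le c(1+\kappa\|\alpha\|_1)$ we get $\kappa\|\alpha\|_1\le1/4$, hence $0<\|x\|\le2$. Consequently

$$(x_0,0)+\sum_{j}\alpha_j(\hat x_j,e_j)=(x,r(x))\notin\Sigma .$$

As the branches are convex cones, (S1) and (S2) hold with $\operatorname{supp}\alpha(\xi)$ in place of $J(\xi)$. It remains to construct a scheme with $J(\xi)=\operatorname{supp}\alpha(\xi)$.

For $A\subset\{1,\dots,n\}$, let $\xi^A$ be obtained from $\xi$ by replacing $x_j$ by $0$ for all $j\ge1$ outside $A$. Put

$$\alpha^A:=\alpha(\xi^A)\qquad\text{and}\qquad\mu^A:=\sum_{j\notin A}\alpha^A_j .$$

These are continuous functions of $x_0$ and of the $x_j$, $j\in A$, alone. Since $\|T_\xi(\alpha^A)-T_{\xi^A}(\alpha^A)\|_1\le2c\mu^A$, the contraction property yields

$$\|\alpha(\xi)-\alpha^A\|_1\le\frac{2c}{1-c}\,\mu^A\le\frac{\mu^A}{2n}. \tag{2.1}$$

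For a word $\omega$, let $A$ be the set of letters of $\omega^-$ and define the open set $U_\omega$ by the inequality

$$\alpha^A_{j(\omega)}>\frac{\mu^A}{2n}.$$

By (2.1) this inequality implies $\alpha_{j(\omega)}(\xi)>0$. Hence $J(\xi)\subset\operatorname{supp}\alpha(\xi)$.

Conversely, let $A$ be the set of letters of a longest word active at $\xi$, with $A=\emptyset$ if no word is active. If $\mu^A$ were positive, some $j\notin A$ would satisfy $\alpha^A_j\ge\mu^A/n$, and appending $j$ would give a longer active word. So $\mu^A=0$. Then (2.1) gives $\alpha(\xi)=\alpha^A$, whence $\operatorname{supp}\alpha(\xi)\subset A\subset J(\xi)$. □

We now prove a strong converse. The remainder is built in $m$ steps, each so small that it hardly changes the variables already consulted.

**Proposition 2.3.** *Assume that some scheme satisfies* (S1) *and* (S2) *for all $\xi\in\Xi$. Then there is a flat remainder $r$ such that $(x,r(x))\notin\Sigma$ for all $x\neq0$.*

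*Proof.* Give $\Xi$ the maximum of the distances of its factors. For a word $\omega$, let $h_\omega(\xi)$ be the minimum of $1$ and of the distance from $\xi$ to the closed set of points of $\Xi$ where $\omega$ is not active. Then $h_\omega(\xi)>0$ exactly when $\omega$ is active. The function $h_\omega$ is $1$–Lipschitzian and depends only on $x_0$ and on the $x_j$ with $j$ in $\omega^-$. Moreover $h_{\omega'}\ge h_\omega$ if $\omega'$ is an initial segment of $\omega$.

For a branch $C$ and $\delta>0$, consider the open set of all $\xi\in\Xi$ for which some word $\omega$ satisfies

$$h_\omega(\xi)>\delta\qquad\text{and}\qquad(x_{j(\omega)},e_{j(\omega)})\notin C. \tag{2.2}$$

As $\delta\downarrow0$ these sets increase, and by (S2) they cover the compact set $\{\xi\in\Xi:(x_0,0)\in C\}$. So we can fix $0<\delta<1$ such that, for every branch $C$, (2.2) holds for some word whenever $(x_0,0)\in C$. Put $\tau:=\delta/(m+2)$.

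To each $w=(x,u)$ with $P_0(w)\ne0$ associate the point $\xi(w)\in\Xi$ with components

$$x_0(w):=\frac{P_0(w)}{\|P_0(w)\|},\qquad x_j(w):=\frac{P_j(w)}{\lambda_j(u)}\ \text{ if }\lambda_j(u)>0,$$

and $x_j(w):=0$ if $\lambda_j(u)=0$. The component $x_0$ is continuous, and $x_j$ is continuous on the open set where $\lambda_j(u)>0$.

Let $\Omega:=X\setminus\{0\}$, $r_0:=0$ and $\varphi_\emptyset:=1$. For $k=1,\dots,m$ and $|\omega|=k$ we are going to define a continuous function $\varphi_\omega$ on $\Omega$ and a flat function $\rho_\omega\ge0$ which is positive exactly where $\varphi_\omega$ is. We use the notation

$$r_k:=\sum_{1\le|\omega|\le k}\rho_\omega e_{j(\omega)},\qquad \xi^k(x)=(x^k_0(x),\dots,x^k_n(x)):=\xi(x,r_k(x)),$$

and for $|\omega|=k$ we will take

$$\varphi_\omega(x):=\Big(\min\{\varphi_{\omega^-}(x),\,h_\omega(\xi^{k-1}(x))\}-\tau\Big)^+ . \tag{2.3}$$

The following properties will hold for all $x\in\Omega$:

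(a$_k$) $P_0(x,r_k(x))\ne0$;

(b$_k$) $\lambda_{j(\omega)}(r_k(x))>0$ if $1\le|\omega|\le k$ and $\varphi_\omega(x)>0$;

(c$_k$) $\|x_j^k(x)-x_j^{k-1}(x)\|\le\tau/m$ if $j=0$, and also if $j=j(\omega)$ with $1\le|\omega|<k$ and $\varphi_\omega(x)\ge\tau$.

Note that $\varphi_\omega\le\varphi_{\omega^-}$. Hence, once (c$_1$), …, (c$_k$) are known, every word of length $l\le k+1$ satisfies

$$\varphi_{\omega^-}(x)\ge\tau\ \Longrightarrow\ |h_\omega(\xi^k(x))-h_\omega(\xi^{l-1}(x))|\le\tau, \tag{2.4}$$

because each variable of $h_\omega$ moves by at most $\tau/m$ at each of the steps $l,\dots,k$.

Property (a$_0$) holds by Lemma 1.1 and (b$_0$) is void. Suppose the construction done up to $k-1$, and define $\varphi_\omega$ by (2.3) for $|\omega|=k$. This function is continuous on $\{\varphi_{\omega^-}>0\}$ by (a$_{k-1}$) and (b$_{k-1}$), and it vanishes on $\{\varphi_{\omega^-}<\tau\}$. So it is continuous on $\Omega$.

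Let $a\in\Omega$ and $1\le|\omega|<k$. Either $\varphi_\omega<\tau$ near $a$ or, by (b$_{k-1}$), the mapping $x_{j(\omega)}(\cdot)$ is continuous near $(a,r_{k-1}(a))$. The mapping $x_0(\cdot)$ is also defined and continuous there. Hence (a$_k$) and (c$_k$) hold for $x$ near $a$ provided $\|r_k(x)-r_{k-1}(x)\|$ is below some positive constant. A partition of unity then gives a continuous $\beta>0$ on $\Omega$ such that both properties hold whenever $\|r_k-r_{k-1}\|\le\beta$. By (1.1) we can choose the functions $\rho_\omega$, $|\omega|=k$, small enough for this.

To check (b$_k$), let $|\omega|=l\le k$ and $\varphi_\omega(x)>0$. By (2.3) we have $\varphi_{\omega^-}(x)>\tau$ and $h_\omega(\xi^{l-1}(x))>\tau$. Then (2.4), with $k-1$ in place of $k$, gives $h_\omega(\xi^{k-1}(x))>0$. All these words are therefore active at the same point $\xi^{k-1}(x)$, and by (S1) their last letters form a compatible set. By uniqueness of the coefficients, $\lambda_j(r_k(x))$ is the sum of the numbers $\rho_\omega(x)$ with $|\omega|\le k$ and $j(\omega)=j$. This proves (b$_k$) and ends the construction.

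Put $r:=r_m$ and suppose that $(x,r(x))$ lies in a branch $C$ for some $x\in\Omega$. Write $\xi^m(x)=(x_0,\dots,x_n)$. By Lemma 1.1,

$$(x_0,0)\in C,\qquad\text{and}\qquad (x_j,e_j)\in C\ \text{ whenever }\lambda_j(r(x))>0. \tag{2.5}$$

Take a word $\omega$ satisfying (2.2) at $\xi^m(x)$. Its length is at most $m$. Denoting by $\omega_l$ its initial segment of length $l$, we claim that

$$\varphi_{\omega_l}(x)\ge\delta-(l+1)\tau\ge\tau\qquad\text{for }l=0,\dots,|\omega| .$$

This is clear for $l=0$. If it holds for $l-1$, then (2.2) and (2.4) give $h_{\omega_l}(\xi^{l-1}(x))\ge\delta-\tau$, and (2.3) gives it for $l$. In particular $\varphi_\omega(x)>0$, so that $\lambda_{j(\omega)}(r(x))>0$ by (b$_m$). Now (2.5) contradicts (2.2). □

Before returning to optimization we record a consequence for the stability of polyhedral systems, in which no metric regularity is assumed.

**Corollary 2.4.** *Let $M$ be a polyhedral set–valued mapping from $X$ into $V$ with nonempty bounded graph. There exists $\varepsilon>0$ with the following property. If the inclusion $h(x)\in M(x)$ has no solution for one $\varepsilon$–Lipschitzian mapping $h$ with $\|h(0)\|\le\varepsilon$, then it has no solution for each member of a sequence of $C^\infty$ mappings which tend to zero, with all their derivatives, uniformly on bounded sets.*

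*Proof.* Let $\Sigma\subset(\mathbb R\times X)\times V$ be the cone generated by $\{1\}\times Gr\,M$, and let $\operatorname{dom}M\subset a\mathbb B$ with $a>0$. The mapping $(t,x)\mapsto th(x/t)$, with value $0$ at the origin, is $2(1+a)\varepsilon$–Lipschitzian on the convex cone $\{\|x\|\le at\}$. Composed with the projection onto this cone, it avoids $\Sigma$. For $\varepsilon$ small, Propositions 2.2 and 2.3 provide a flat remainder $r$, and the mappings $x\mapsto t^{-1}r(t,tx)$, $t\downarrow0$, have the required properties. □

**3. Necessary optimality conditions.** In the rest of the paper $F$ and $G$ are polyhedral set–valued mappings from $X$ into $Y$ and $Z$, the sets $S\subset X$ and $D\subset Z$ are polyhedral, and $K\ne Y$ is a convex polyhedral cone with nonempty interior.

As in [6], a feasible point $\bar x$ *solves $(P)$ locally in* $\bar y\in F(\bar x)$ if $F(x)\cap(\bar y-\operatorname{int}K)=\emptyset$ for all feasible $x$ near $\bar x$. We translate $\bar x$ and $\bar y$ to the origins and simply say that $0$ solves the problem. We assume throughout that

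$$0\in S,\qquad G(0)\cap D\ne\emptyset,\qquad 0\in F(0),\qquad F(0)\cap(-\operatorname{int}K)=\emptyset. \tag{3.1}$$

This is plainly necessary for $0$ to solve any problem $(P_r)$ with $r(0)=0$.

Put $V:=Y\times Z$ and

$$\Sigma_0:=\{(x,a,b)\in S\times Y\times Z:\ -a\in F(x)+K,\ b\in D-G(x)\}.$$

This polyhedral set coincides near the origin with a cone $\Sigma$, to which we apply Sections 1 and 2. A separating scheme for $\Sigma$ will be called a *separating scheme for $(P)$*.

**Lemma 3.1.** *Let $r=(f,g)$ be continuous at the origin with $r(0)=0$, and let $k_0\in\operatorname{int}K$. If $r$ avoids $\Sigma$, then $0$ solves $(P_r)$. If $0$ solves $(P_r)$, then $(f+\|\cdot\|^2k_0,\,g)$ avoids $\Sigma$.*

*Proof.* By continuity we may replace $\Sigma$ by $\Sigma_0$. If $x$ is feasible for $(P_r)$ and $F(x)+f(x)$ meets $-\operatorname{int}K$, then $(x,r(x))\in\Sigma_0$, and $x\ne0$ by (3.1). This proves the first assertion. If $x\neq0$ and $(x,f(x)+\|x\|^2k_0,g(x))\in\Sigma_0$, then $x$ is feasible for $(P_r)$ and $F(x)+f(x)$ meets $-\|x\|^2k_0-K\subset-\operatorname{int}K$. This proves the second one. □

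We can now state the main result.

**Theorem 3.2.** *Under the assumptions of this section, the following assertions are equivalent:*

i) *$0$ solves $(P_r)$ for some flat remainder $r$;*

ii) *$0$ solves $(P_r)$ for some remainder $r$ of class $C^1$;*

iii) *$0$ solves $(P_r)$ for some mapping $r$ with $r(0)=0$ which is Lipschitzian near the origin with a constant less than $\varepsilon_0$;*

iv) *there exists a separating scheme for $(P)$.*

*Proof.* The implications i) ⇒ ii) ⇒ iii) are immediate. Under iii), the mapping $(f+\|\cdot\|^2k_0,g)$ is $\varepsilon_0$–Lipschitzian near the origin, so iv) follows from Lemma 3.1 and Proposition 2.2. Finally iv) implies i) by Proposition 2.3 and Lemma 3.1. □

In particular iv) does not depend on the choice of the branches and of the fans. Let us call *first order necessary condition* any property of the data $F,G,S,D,K$ which holds whenever $0$ solves $(P_r)$ for some $C^1$ remainder $r$. For pseudo–Lipschitzian $F$ and $G$ the rule (0.1) is an example, since such remainders do not change the coderivatives. The equivalence of ii) and iv) then reads as follows.

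**Corollary 3.3.** *For the problems of this section, the existence of a separating scheme is a first order necessary condition, and it implies every other one.*

We end the section by showing that the range of smoothness in Theorem 3.2 cannot be extended to all remainders or to analytic ones. Identify $\mathbb R^2$ with $\mathbb C$. For $k=4,5$ let $\Lambda_k$ be the polygonal arc with successive vertices $(j+1)i^j$, $0\le j\le k$. It is a simple spiral

$$\Lambda_k=\{\varrho(\theta)e^{i\theta}:0\le\theta\le k\pi/2\},$$

with $\varrho$ continuous and $4/5\le\varrho\le6$.

**Lemma 3.4.** *Let $g:\mathbb R^l\times\mathbb R\to\mathbb C$ be a $C^1$ remainder and let $v_\nu\to0$. Assume that $u_\nu:=g(v_\nu,0)\ne0$ and $u_\nu/|u_\nu|\to e^{i\theta}$ with $0<\theta<k\pi/2$. Then for $\nu$ large there is $q_\nu\ge0$ with $g(v_\nu,q_\nu)\in q_\nu\Lambda_k$, and $q_\nu=o(\|v_\nu\|)$.*

*Proof.* Uniformly for $0\le q\le2|u_\nu|$ we have $g(v_\nu,q)=u_\nu+o(|u_\nu|)$. So $g(v_\nu,q)$ has a continuous argument $\theta_\nu(q)$ close to $\theta$. The function $|g(v_\nu,q)|-q\varrho(\theta_\nu(q))$ is positive at $0$ and negative at $2|u_\nu|$. Take for $q_\nu$ one of its zeros. □

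In both examples $Y=\mathbb R$, $K=\mathbb R_+$, $Z=\mathbb C$, $D=\{0\}$ and $F(x)=\{-t\}$, where $t$ is the first coordinate of $x$.

**Example 3.5.** Let $S=X=\mathbb R^2$ and $G(t,q):=-|q|\Lambda_5$. Every complex number of modulus one is of the form $e^{i\theta}$ with $0<\theta<5\pi/2$. So for any $C^1$ remainder either $g(t,0)$ vanishes for arbitrarily small $t>0$, or Lemma 3.4 applies along a sequence $t_\nu\downarrow0$. In both cases there are feasible points arbitrarily near the origin with negative objective value. Hence no separating scheme exists.

However, (0.1) holds. Near each point $(t,q,-q)$ with $q>0$, the graph of $G$ lies in $\{\operatorname{Im}z\le0\}$, so $(0,0,i)$ is normal to it there. We can therefore take $y^*=0$ and $z^*=-i$. These points may approach the origin tangentially to the only feasible descent direction $(1,0)$, so the multiplier is also a directional one in the sense of [11].

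Moreover, $0$ solves $(P_r)$ for a remainder which is not $C^1$. Choose a path $c:[1,2]\to\mathbb C\setminus\Lambda_5$ from $7$ to $0$. Put $\Gamma(q):=7$ on $[0,1]$, $\Gamma(q):=qc(q)$ on $[1,2]$ and $\Gamma(q):=0$ for $q\ge2$. Then $\Gamma(q)\notin q\Lambda_5$ for all $q\ge0$. With $f:=0$, $g(t,q):=t^2\Gamma(|q|/t^2)$ for $t\neq0$ and $g(0,q):=0$, the origin is the only feasible point.

**Example 3.6.** Let $X=\mathbb R^3$, $S:=\{(t,p,q):t\le|p|\le2t\}$ and

$$Gr\,G:=\{p\ge0,\ z\in-|q|\Lambda_4\}\cup\{p\le0,\ z\in-i|q|\Lambda_4\}.$$

For $0<\varepsilon\le1$ put

$$\gamma(p,q):=\varepsilon|p|+i\varepsilon\max\{\tfrac12\varepsilon|p|-|q|,\,-\varepsilon|p|\}.$$

Let $f:=0$, and let $g:=\gamma$ for $p\ge0$ and $g:=i\gamma$ for $p\le0$. Then $g$ is Lipschitzian with constant $O(\varepsilon)$. Suppose that $p\ne0$ and $\gamma(p,q)=|q|a$ with $a\in\Lambda_4$. Then $\operatorname{Re}a>0$, $|\operatorname{Im}a|\le\operatorname{Re}a$, and $\operatorname{Im}a$ has the sign of $\operatorname{Re}a-2$. This is impossible on the segment $[1,2i]$. It is also impossible on $[-4i,5]$, where $|\operatorname{Im}a|\le\operatorname{Re}a$ forces $\operatorname{Re}a>2$. So all feasible points have $p=t=0$. By Theorem 3.2, $0$ solves $(P_r)$ for some flat remainder.

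Suppose now that $0$ solves $(P_r)$ for a real analytic remainder. Then $g(t,p,0)\ne0$ for $(t,p,0)\in S$ with $t>0$ small. By Lemma 3.4, as $t\downarrow0$ the quotient $g/|g|$ at these points tends to $1$ on the sector $p>0$ and to $i$ on the sector $p<0$. The first nonzero homogeneous term of the Taylor series of $g(\cdot,\cdot,0)$ is therefore real on one open sector and purely imaginary on another. So it vanishes identically, a contradiction.

**4. Decidability.** In this section the data are *rational*, that is, all polyhedra are given by linear inequalities with rational coefficients. The branches, the fans, the vectors $e_j$ and rational values of $\kappa$, $L$ and $\varepsilon_0$ can then be computed.

We use two classical results. By Tarski's theorem [17], the first order theory of the ordered field of real numbers is decidable. By the Novikov–Boone theorem (see [16] and the introduction of [4]), there is a finite two dimensional simplicial complex $\mathcal X$ for which no algorithm decides whether a given closed edge path is null–homotopic.

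**Theorem 4.1.** *Consider the problems of Section 3 with rational data.*

i) *There is an algorithm which halts exactly when a separating scheme exists.*

ii) *If $\dim X\le2$, the existence of a separating scheme is decidable.*

*Proof.* i) Enumerate the schemes whose open sets are traces of finite unions of rational open boxes. Test (S1) and (S2) on $\Xi$ for each of them by Tarski's theorem. If one passes, a separating scheme exists by Propositions 2.3 and 2.2.

Conversely, exhaust the open sets of a separating scheme by increasing sequences of such finite unions. Each of the resulting schemes satisfies (S1). The sets of points of $\Xi$ at which they satisfy (S2) are open, increase and cover $\Xi$. By compactness one of these schemes passes the test.

ii) Embedding $X$ in a plane, we may suppose $X=\mathbb R^2$. Let $E$ be the boundary of $[-1,1]^2$ and $\eta:=\varepsilon_0/3$. Call $h:E\to V$ *admissible* if its graph misses $\Sigma$, if $\|h\|\le\eta$ and if $h$ is $\eta$–Lipschitzian on each side. If a $C^1$ remainder $r$ avoids $\Sigma$, then $s^{-1}r(s\,\cdot)$ is admissible for small $s>0$. Conversely, the positively homogeneous extension of an admissible mapping is $3\eta$–Lipschitzian and avoids $\Sigma$. By Propositions 2.2 and 2.3, it is enough to decide whether an admissible mapping exists.

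Choosing one violated inequality for each branch, write the complement of $\Sigma$ as a union of open convex sets $O_1,\dots,O_\nu$. Over a side of $E$, cut the graph of an admissible $h$ into finitely many arcs, each contained in some $O_l$, and replace the arcs by their chords. If two chords lie in the same $O_l$, replace everything from the start of the first to the end of the second by a single chord. These operations preserve admissibility and leave at most $\nu$ chords over each side. The existence of such a mapping can be decided by Tarski's theorem. □

The bound on the dimension in ii) is optimal, even for disjunctive programs with a scalar objective. Let $\{1,\dots,N\}$ be the set of vertices of $\mathcal X$.

**Theorem 4.2.** *Let $S=X=\mathbb R\times\mathbb R^2$, $Y=\mathbb R$, $K=\mathbb R_+$, $Z=X\times\mathbb R^N$, and for $x=(t,p)$ let $F(x)=\{-t\}$ and $G(x)=\{(x,0)\}$. No algorithm decides, given a finite union $D$ of rational convex polyhedral cones, whether $(P)$ has a separating scheme.*

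*Proof.* Realize $\mathcal X$ as a union $|\mathcal X|$ of faces of the standard simplex of $\mathbb R^N$. For $u\in\mathbb R^N$, let $\operatorname{top}u$ be the set of indices of its largest coordinates. For a subcomplex $\mathcal Y$ put

$$R(\mathcal Y):=\{u:\operatorname{top}u\text{ is not a simplex of }\mathcal Y\}.$$

This is the union of the convex polyhedral cones $\{u:A\subset\operatorname{top}u\}$, over the nonempty sets $A$ which are not simplices of $\mathcal Y$. It contains $0$ and misses $|\mathcal Y|$.

The open set $U:=\mathbb R^N\setminus R(\mathcal X)$ retracts onto $|\mathcal X|$. Indeed, let $\mu(u)$ be the maximum of $\min_{i\in A}u_i$ over the nonempty sets $A$ which are not simplices of $\mathcal X$. For $u\in U$ the vector with coordinates $(u_i-\mu(u))^+$ is nonzero and its support is a simplex. It equals $u$ when $u\in|\mathcal X|$. Dividing it by the sum of its coordinates gives a retraction.

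Let $v_0,\dots,v_l=v_0$ be a closed edge path with $l\ge3$. Choose a rational convex polygon $Q$ with $0$ in its interior and sides $Q_1,\dots,Q_l$. Let $\gamma$ map $Q_j$ affinely onto the edge from $v_{j-1}$ to $v_j$, so that it parametrizes the path, and extend $\gamma$ to $\mathbb R^2\setminus\{0\}$ as a constant on each ray. Put $\Delta_0:=3Q$ and $\mathcal Y_0:=\mathcal X$. For $j\ge1$ put $\Delta_j:=[1,3]\,Q_j$, and let $\mathcal Y_j$ consist of the edge $\{v_{j-1},v_j\}$ and its vertices. Define

$$D:=\bigcup_{j=0}^l\ \mathbb R_+(\{1\}\times\Delta_j)\times R(\mathcal Y_j).$$

We show that a separating scheme exists if and only if the path is null–homotopic.

If it is, there is a continuous $\eta:3Q\to|\mathcal X|$ equal to $\gamma$ outside the interior of $Q$. Then $\eta(\Delta_j)$ misses the closed set $R(\mathcal Y_j)$ for each $j$. By uniform approximation, the same is true of a polynomial mapping $\tilde\eta$, of degree at most $d$ for some $d\ge2$. For the polynomial remainder given by $f:=0$ and $g(t,p):=(0,t^d\tilde\eta(p/t))$, the origin is the only feasible point of $(P_r)$. Theorem 3.2 gives a separating scheme.

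Conversely, if a separating scheme exists, then $0$ solves $(P_r)$ for some remainder $r$. Fix $t>0$ small. The points $x=t(1,p)$, $p\in2Q$, have negative objective value and hence are infeasible. Write

$$(x,0)+g(x)=\big(s(p)(1,\psi(p)),\,u(p)\big),$$

where $s>0$, $\psi$ and $u$ are continuous and $\psi$ is uniformly close to the identity. Since $\psi(p)\in\Delta_0$, infeasibility gives $u(2Q)\subset U$.

For $p$ on the boundary of $2Q$ we have $\psi(p)\in\Delta_j$ for some $j\ge1$. Then $\operatorname{top}u(p)\subset\{v_{j-1},v_j\}$, and $\gamma(\psi(p))$ is a nonnegative nonzero vector supported in this edge. All points of the segment joining $u(p)$ to $\gamma(\psi(p))$ therefore have their largest coordinates only in this edge, so the segment lies in $U$. Thus on the boundary of $2Q$ the mapping $u$ is homotopic in $U$ to $\gamma\circ\psi$, and hence to $\gamma$. Since $u$ maps all of $2Q$ into $U$, the path is null–homotopic in $U$. By the retraction it is null–homotopic in $|\mathcal X|$. □

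**Corollary 4.3.** *Consider any first order necessary condition whose violation can be recognized by an algorithm. Then some problem of the form in Theorem 4.2 satisfies it, although $0$ does not solve $(P_r)$ for any $C^1$ remainder $r$.*

*Proof.* Otherwise, on these problems the condition would be equivalent to the existence of a separating scheme. Running its algorithm together with that of Theorem 4.1 i) would contradict Theorem 4.2. □

By Tarski's theorem this applies to every multiplier rule which can be written, effectively from the data, with finitely many real unknowns, polynomial inequalities and quantifiers.

**5. The convex case.** We finally show that for convex polyhedral data the rule of El Abdouni and Thibault is already the best one.

**Theorem 5.1.** *In addition to the assumptions of Section 3, suppose that $S$, $D$ and the graphs of $F$ and $G$ are convex, and let $\bar z\in G(0)\cap D$. Then $(P)$ has a separating scheme if and only if some nonzero pair $(y^*,z^*)$ satisfies* (0.1) *with $\bar x=0$ and $\bar y=0$.*

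*Proof.* We take $\Sigma=\mathbb R_+\Sigma_0$ as the only branch, and first show that a separating scheme exists exactly when $\operatorname{pr}\Sigma\ne V$.

If $\operatorname{pr}\Sigma\ne V$, some $e_j$ lies outside this convex cone. The scheme with $U_{(j)}=\mathbb S$ and all other sets empty is then separating.

If $\operatorname{pr}\Sigma=V$, then $(x,k_0,0)\in\Sigma_0$ for some $x$ and some $k_0\in\operatorname{int}K$. Hence $(x,0,0)\in\Sigma_0$, and $x\ne0$ by (3.1). Take $x_0:=x/\|x\|$ and choose each $x_j$ with $(x_j,e_j)\in\Sigma$. At this point $\xi$ every scheme violates (S2).

Now $\operatorname{pr}\Sigma\ne V$ means that some nonzero pair $(y^*,z^*)$ satisfies

$$\langle y^*,y+k\rangle+\langle z^*,z-z'\rangle\ge0$$

for all $x\in S$, $y\in F(x)$, $z\in G(x)$, $k\in K$ and $z'\in D$. The variables $(x,y,z)$, $k$ and $z'$ are independent, and equality holds for $(0,0,\bar z)$, $0$ and $\bar z$. So the inequality is equivalent to three conditions: $y^*\ge0$ on $K$, $z^*\in N(D;\bar z)$, and $(0,-y^*,-z^*)$ is normal at $(0,0,\bar z)$ to the set

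$$\{(x,y,z):x\in S,\ y\in F(x),\ z\in G(x)\}.$$

The normal cone to an intersection of convex polyhedra is the sum of their normal cones. The last condition is therefore the inclusion in (0.1). □

**References**

[1] Bao, T.Q. and Mordukhovich, B.S., *Relative Pareto minimizers for multiobjective problems: existence and optimality conditions*, Math. Programming 122 (2010), 301–347.

[2] Benko, M. and Gfrerer, H., *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, Optimization 67 (2018), 1–23.

[3] Bressan, A., *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. 45 (2007), 2054–2064.

[4] Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L. and Wagner, U., *Extendability of continuous maps is undecidable*, Discrete Comput. Geom. 51 (2014), 24–66.

[5] Corley, H.W., *Optimality conditions for maximizations of set–valued functions*, J. Optim. Theory Appl. 58 (1988), 1–10.

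[6] El Abdouni, B. and Thibault, L., *Optimality conditions for problems with set–valued objectives*, J. Appl. Anal. 2 (1996), 183–201.

[7] Ewald, G., *Combinatorial Convexity and Algebraic Geometry*, Springer, New York (1996).

[8] Flegel, M.L., Kanzow, C. and Outrata, J.V., *Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints*, Set–Valued Anal. 15 (2007), 139–162.

[9] Franek, P. and Krčál, M., *Robust satisfiability of systems of equations*, J. ACM 62 (2015), Article 26.

[10] Gfrerer, H., *Second–order optimality conditions for scalar and vector optimization problems in Banach spaces*, SIAM J. Control Optim. 45 (2006), 972–997.

[11] Gfrerer, H., *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim. 24 (2014), 898–931.

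[12] Luc, D.T., *Contingent derivatives of set–valued maps and applications to vector optimization*, Math. Programming 50 (1991), 99–111.

[13] Mordukhovich, B.S., *Variational Analysis and Generalized Differentiation I, II*, Springer, Berlin (2006).

[14] Rourke, C.P. and Sanderson, B.J., *Introduction to Piecewise–Linear Topology*, Springer, Berlin (1972).

[15] Scheel, H. and Scholtes, S., *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res. 25 (2000), 1–22.

[16] Stillwell, J., *Classical Topology and Combinatorial Group Theory*, second edition, Springer, New York (1993).

[17] Tarski, A., *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley (1951).

[18] Zheng, X.Y. and Ng, K.F., *The Lagrange multiplier rule for multifunctions in Banach spaces*, SIAM J. Optim. 17 (2006), 1154–1175.
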